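\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ext}{ex}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Extreme Point Theorem for the Local Differential Privacy Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holohan, Leith and Mason proved that a locally $\epsilon$-differentially private stochastic matrix is an extreme point of the polytope of such matrices if its non-zero columns are linearly independent and each takes two values in the ratio $e^\epsilon$. We prove this in a few lines from the definitions, by one comparison of ratios. We also give short proofs of their characterisations of the extreme points with 1, 2 or $n$ non-zero columns. The same arguments cover three non-zero columns, which confirms their conjecture for $n=4$.
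\end{abstract}
\end{frontmatter}

\section{Introduction}

Collecting sensitive data without exposing the people who supply it is an old problem in statistics, going back at least to Warner's randomised response \cite{War65}. \emph{Differential privacy} \cite{Dwo06} gives the problem a quantitative form. In its local version \cite{DJW13}, each person randomises their own answer before handing it over.

When there are $n$ possible answers, the randomisation is described by an $n\times n$ stochastic matrix $A$, in which $a_{ij}$ is the probability that the true answer $i$ is reported as $j$. The mechanism is locally $\epsilon$-differentially private if no entry exceeds $e^\epsilon$ times another entry of the same column. Such matrices form a polytope $\D$. Its extreme points matter for mechanism design because a convex utility attains its maximum at one of them.

Kairouz, Oh and Viswanath \cite{KOV16} showed that a wide class of utilities is maximised by \emph{staircase} mechanisms, whose columns are multiples of vectors in $\{1,e^\epsilon\}^n$. Holohan, Leith and Mason \cite{HLM} then studied the extreme points of $\D$ themselves. Their main theorem \cite[Theorem~8]{HLM} says that $A\in\D$ is extreme if its non-zero columns are linearly independent and each takes exactly two values, in the ratio $e^\epsilon$. They also characterised the extreme points with 1, 2 or $n$ non-zero columns, and conjectured a complete list for $n=4$. Extreme points of private channels have since been used in hypothesis testing \cite{PAJL23} and one-bit estimation \cite{NTL23}, and the $(0,\delta)$-private polytope is studied in \cite{RVKS26}.

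Two other results are close to the main theorem. Nam, Park and Lee \cite[Lemma~10]{NPL26} identify the two-valued columns above as the extreme rays of the cone defined by the privacy inequalities. In quantum theory, a measurement whose elements lie on extreme rays is extreme exactly when they are linearly independent \cite[Corollary~5]{DLP05}, and the same holds in general probabilistic theories \cite[Lemma~1]{DTB23}. Combining these gives the shortest route to the theorem that we know of in the literature.

Both that route and the original proof first show that a decomposition $A=\frac12(B+C)$ can only rescale the columns of $A$, and then apply linear independence. We keep this outline, for which we claim no credit, and simplify the first step, where the work lies. Within a column, the ratio $r=b_{ij}/a_{ij}$ is no greater at a large entry of $A$ than at a small one. The same is true of $c_{ij}/a_{ij}=2-r$, so $r$ is constant.

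Section~\ref{sc:notation} fixes notation. Section~\ref{sc:prelim} proves one necessary condition for extremality, which is needed only for the converse statements. Section~\ref{sc:main} contains the characterisations and the proof of the main theorem (Theorem~\ref{th:main}), which can be read directly after Section~\ref{sc:notation}. Section~\ref{sc:disc} compares the proofs and records some consequences, and Section~\ref{sc:conc} concludes. None of our proofs relies on a cited result.

\section{Notation and Background}\label{sc:notation}

Our notation follows \cite{HLM}. Column $j$ of a matrix $A$ is $A^{(j)}$, the all-ones vector is $\one$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. Throughout, $\epsilon>0$ and $q=e^\epsilon>1$.

\subsection{The polytope}

\begin{definition}[Differential privacy polytope]
The set $\D$ consists of the nonnegative matrices $A\in\R^{n\times n}$ such that $A\one=\one$ and
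\begin{equation}\label{eq:dp}
a_{ij}\le q\,a_{kj}\qquad\text{for all } i,j,k.
\end{equation}
A matrix $A\in\D$ is an \emph{extreme point} if $A=\frac12(B+C)$ with $B,C\in\D$ forces $B=C=A$. The set of extreme points is written $\ext(\D)$.
\end{definition}

For $A\in\D$, let $\gamma(A)$ be the set of indices of its non-zero columns, and put $m_j=\min_i a_{ij}$ and $M_j=\max_i a_{ij}$. Condition \eqref{eq:dp} reads $M_j\le qm_j$, so every non-zero column is strictly positive.

\subsection{Loose entries}\label{sc:loose}

\begin{definition}[Loose entries \cite{HLM}]
An entry $a_{ij}$ of $A\in\D$ is \emph{loose} if $a_{ij}\notin\{qm_j,\,M_j/q\}$. The set of positions $(i,j)$ of loose entries is written $\lambda(A)$.
\end{definition}

A zero column has no loose entries. For a non-zero column there are two possibilities.
\begin{itemize}
\item If $M_j<qm_j$, then $M_j/q<m_j\le a_{ij}\le M_j<qm_j$ for all $i$, so the whole column is loose.
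\item If $M_j=qm_j$, the entries that are not loose are those equal to $M_j$, which we call \emph{high}, and those equal to $m_j$, which we call \emph{low}. Both kinds occur, and the loose entries lie strictly between them.
\end{itemize}

\section{Preliminary results}\label{sc:prelim}

Rescaling a column or moving a loose entry does not disturb any tight inequality. This gives all the necessary conditions that we shall need. The method is the usual one of small perturbations; compare \cite[Theorem~2]{HLM} and, for quantum measurements, \cite[Theorem~2]{DLP05}.

\begin{lemma}\label{lm:pert}
Let $A\in\ext(\D)$, let $t\in\R^n$, and let $S\in\R^{n\times n}$ vanish outside $\lambda(A)$. If $H=A\diag(t)+S$ satisfies $H\one=0$, then $H=0$.
\end{lemma}

\begin{proof}
If $a_{ij}=0$, then column $j$ of $A$ is zero and has no loose entries, so $h_{ij}=0$. If $a_{ij}=qa_{kj}$, then
\[
qm_j\le qa_{kj}=a_{ij}\le M_j\le qm_j,
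\]
so neither entry is loose and $h_{ij}=t_ja_{ij}=qt_ja_{kj}=qh_{kj}$. Thus every inequality defining $\D$ that is tight at $A$ is tight at $A\pm\eta H$ for all $\eta$. The others still hold for small $\eta>0$, and the row sums are unchanged. Hence $A\pm\eta H\in\D$ for some $\eta>0$, and $H=0$.
\end{proof}

Let $\F(A)$ be the following list of $|\gamma(A)|+|\lambda(A)|$ vectors in $\R^n$, with any repetitions kept:
\[
A^{(j)}\ \text{ for } j\in\gamma(A),\qquad e_i\ \text{ for } (i,j)\in\lambda(A).
\]

\begin{theorem}\label{th:nec}
If $A\in\ext(\D)$ and $|\gamma(A)|\ge2$, then $\F(A)$ is linearly independent. In particular,
\[
\rank(A)=|\gamma(A)|\qquad\text{and}\qquad|\gamma(A)|+|\lambda(A)|\le n.
\]
\end{theorem}

\begin{proof}
No column $j$ is wholly loose. Otherwise we could choose $k\in\gamma(A)\setminus\{j\}$ and take $t=e_k$ and $S=-A^{(k)}e_j^T$. Then $H=A^{(k)}(e_k-e_j)^T$ would be non-zero with $H\one=0$, contrary to Lemma~\ref{lm:pert}.

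Now suppose that
\[
\sum_{j\in\gamma(A)}t_jA^{(j)}+\sum_{(i,j)\in\lambda(A)}s_{ij}e_i=0,
\]
and set all other $t_j$ and $s_{ij}$ to zero. By Lemma~\ref{lm:pert}, $A\diag(t)+S=0$. For $j\in\gamma(A)$, reading this equation at an entry of column $j$ that is not loose gives $t_j=0$. So $t=0$, and then $S=0$.
\end{proof}

\textbf{Remark:} The list $\F(A)$ is independent exactly when its vectors $e_i$ are distinct and the non-zero columns of $A$ are independent modulo their span. Working modulo $e_i$ amounts to deleting row $i$. Independence of $\F(A)$ is therefore equivalent to the following pair of conditions:
\begin{itemize}
\item[(R1)] each row of $A$ has at most one loose entry;
\item[(R2)] the rows of $A$ with no loose entry form a matrix of rank $|\gamma(A)|$.
\end{itemize}

\section{Extreme points by number of non-zero columns}\label{sc:main}

We take the cases in turn. The main theorem, in Section~\ref{sc:mainthm}, places no restriction on the number of non-zero columns.

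\subsection{Extreme points with a single non-zero column}

Write $\tilde{\D}'=\{\one e_j^T:1\le j\le n\}$.

\begin{theorem}[$|\gamma(A)|=1$]\label{th:one}
The matrices in $\D$ with one non-zero column are those in $\tilde{\D}'$, and all of them are extreme.
\end{theorem}

\begin{proof}
The only stochastic matrix vanishing outside column $j$ is $\one e_j^T$, and it lies in $\D$. If it is the average of $B,C\in\D$, then by nonnegativity $B$ and $C$ also vanish outside column $j$, so both equal $\one e_j^T$.
\end{proof}

\subsection{Extreme points with two or three non-zero columns}

The case of two columns is \cite[Theorem~7 and Corollary~3]{HLM}. The argument below treats three columns at the same time.

\begin{theorem}[$|\gamma(A)|\in\{2,3\}$]\label{th:twothree}
Let $A\in\ext(\D)$ have $p\in\{2,3\}$ non-zero columns. Then $\lambda(A)=\emptyset$. Once the zero columns are deleted, the distinct rows of $A$ are the $p$ rearrangements of one of the vectors
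\[
\frac{(q,1)}{q+1},\qquad\frac{(q,1,1)}{q+2},\qquad\frac{(q,q,1)}{2q+1}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:nec}, (R1) and (R2) hold. By (R2), $A$ has $p$ distinct rows with no loose entry; in particular $M_j=qm_j$ for every $j$. Such a row is determined by the set $T\subseteq\gamma(A)$ on which it is high, and its sum is
\begin{equation}\label{eq:rowsum}
\sum_{j\in\gamma(A)}m_j+(q-1)\sum_{j\in T}m_j=1.
\end{equation}
These $m_j$ are positive, so none of the $p$ sets $T$ contains another. Hence none is empty or equal to $\gamma(A)$. When $p=3$ they cannot include both a singleton and a pair, since these would have to be complementary and every third set would be comparable with one of them. So the sets are either all $p$ singletons or all $p$ complements of singletons.

In both cases \eqref{eq:rowsum} shows that the $m_j$, $j\in\gamma(A)$, have a common value $m$, and that $pm+(q-1)ms=1$ with $s\in\{1,p-1\}$. Therefore every row $i$ satisfies
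\[
\sum_{j\in\gamma(A)}\frac{a_{ij}-m}{(q-1)m}=s.
\]
A term is $0$ at a low entry, $1$ at a high entry, and strictly between $0$ and $1$ at a loose entry. The sum is an integer, so a row cannot have exactly one loose entry, and by (R1) it has none. Each row thus has $s$ high entries and $p-s$ low ones, and we have seen that all $p$ such patterns occur.
\end{proof}

\subsection{Extreme points without loose entries}\label{sc:mainthm}

We come to the main theorem of Holohan, Leith and Mason.

\begin{definition}
Let $\tilde{\D}=\{A\in\D:\rank(A)=|\gamma(A)|,\ \lambda(A)=\emptyset\}$.
\end{definition}

\begin{theorem}\label{th:main}
For every $n$ and every $\epsilon>0$, we have $\tilde{\D}\subseteq\ext(\D)$.
\end{theorem}

\begin{proof}
Let $A\in\tilde{\D}$ and $A=\frac12(B+C)$ with $B,C\in\D$. Fix $j\in\gamma(A)$ and put $r_i=b_{ij}/a_{ij}$, so that $c_{ij}/a_{ij}=2-r_i$. If $a_{ij}$ is high and $a_{kj}$ is low, then dividing $b_{ij}\le qb_{kj}$ and $c_{ij}\le qc_{kj}$ by $a_{ij}=qa_{kj}>0$ gives
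\[
r_i\le r_k\qquad\text{and}\qquad 2-r_i\le 2-r_k,
\]
so $r_i=r_k$. Every entry of the column is high or low, and both kinds occur, so all the $r_i$ have a common value $t_j$. That is, $B^{(j)}=t_jA^{(j)}$.

The remaining columns of $B$ vanish, because $0\le B\le 2A$ entrywise. Hence
\[
\sum_{j\in\gamma(A)}t_jA^{(j)}=B\one=\one=\sum_{j\in\gamma(A)}A^{(j)}.
\]
The non-zero columns of $A$ are independent, so every $t_j=1$ and $B=C=A$.
\end{proof}

The inclusion is strict, as the matrices in $\tilde{\D}'$ are extreme and have a wholly loose column.

\begin{corollary}\label{cr:noloose}
Let $A\in\D$, and suppose that $\lambda(A)=\emptyset$ or that $|\gamma(A)|\in\{2,3\}$. Then $A$ is extreme if and only if $A\in\tilde{\D}$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} gives one direction. Conversely, let $A$ be extreme. Under either hypothesis $\lambda(A)=\emptyset$, by Theorem~\ref{th:twothree}. So $A\notin\tilde{\D}'$ and $|\gamma(A)|\ge2$, and Theorem~\ref{th:nec} gives $\rank(A)=|\gamma(A)|$.
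\end{proof}

\subsection{Extreme points without zero columns}

The characterisation in \cite[Corollary~5]{HLM} now follows because an independent list in $\R^n$ has at most $n$ members.

\begin{corollary}[$|\gamma(A)|=n$]\label{cr:full}
Let $n\ge2$, and let $A\in\D$ have no zero column. Then $A$ is extreme if and only if $A\in\tilde{\D}$.
\end{corollary}

\begin{proof}
If $A$ is extreme, Theorem~\ref{th:nec} gives $\rank(A)=n$ and $n+|\lambda(A)|\le n$, so $A\in\tilde{\D}$. The converse is Theorem~\ref{th:main}.
\end{proof}

\section{Discussion}\label{sc:disc}

We first set out what has been simplified, and then note what else the arguments give.

\begin{description}
\item[Comparison with earlier proofs:] The proof of Theorem~\ref{th:main} in \cite{HLM} introduces the largest deviation between $B$ and $C$ in each column, and shows by contradiction that it occurs at a high entry. It then determines the low entries and the high entries of $B$ by two separate pairs of estimates, keeping track of a sign for each column. After division by $a_{ij}$, a single pair of inequalities does all of this.

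The route through \cite{NPL26,DTB23} has three ingredients: a criterion for extreme rays of a polyhedral cone in terms of the kernel of the active constraints, the computation of that kernel, and a lemma on extreme measurements. Our proof needs no cone, constraint matrix or extremality criterion. It shares with that route the standard principle that an inequality which is tight at a midpoint is tight at both ends, and it shares its last step with both earlier arguments.

For the converse statements, \cite{HLM} counts linearly independent tight constraints in $\R^{n\times n}$, and proves separately the rank condition, the bound on $|\lambda(A)|$ and (R1). Here all three are read off from the one list $\F(A)$.

\item[$\ext(\D)$ for $n\le4$:] The next statement appears in \cite[Section~5]{HLM} as a theorem for $n\le3$ and as a conjecture for $n=4$. We are not aware of an earlier proof of the latter case.

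\begin{theorem}
If $n\le4$, then $\ext(\D)=\tilde{\D}'\cup\tilde{\D}$.
\end{theorem}

\begin{proof}
A matrix in $\D$ has $1$, $2$, $3$ or $n$ non-zero columns. Apply Theorem~\ref{th:one}, Corollary~\ref{cr:noloose} or Corollary~\ref{cr:full} accordingly.
\end{proof}

\item[$\ext(\D)$ for arbitrary $n$:] The ratio argument also shows that the necessary condition of Section~\ref{sc:prelim} is sufficient.

\begin{theorem}\label{th:all}
A matrix $A\in\D$ with $|\gamma(A)|\ge2$ is extreme if and only if it satisfies \textup{(R1)} and \textup{(R2)}.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{th:nec} and the remark after it. Conversely, assume (R1) and (R2), and let $A=\frac12(B+C)$ with $B,C\in\D$. By (R2) no column is wholly loose, so each non-zero column $j$ has both high and low entries. As in the proof of Theorem~\ref{th:main}, $b_{ij}/a_{ij}$ takes a single value $t_j$ on those entries, and $B$ vanishes on the zero columns of $A$. Put $s_{ij}=b_{ij}-t_ja_{ij}$ for $(i,j)\in\lambda(A)$. Then
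\[
0=(B-A)\one=\sum_{j\in\gamma(A)}(t_j-1)A^{(j)}+\sum_{(i,j)\in\lambda(A)}s_{ij}e_i.
\]
As $\F(A)$ is independent, all $t_j=1$ and all $s_{ij}=0$. So $B=C=A$.
\end{proof}

As an illustration, consider the following member of $\D$, taken from \cite[Section~5]{HLM}:
\[
A=\frac{1}{3+2q}\begin{pmatrix}
1&1&2q&1&0\\
q&1&2&q&0\\
q&q&2&1&0\\
1&q&2&q&0\\
1&1&1+q&q&0
\end{pmatrix}.
\]
Its only loose entry is $a_{53}$, so (R1) holds. If $x$ is orthogonal to the first four rows, their differences give $x_1=x_2=x_3=x_4$, and the first row shows that this common value is $0$. So (R2) holds and $A$ is extreme. Theorem~\ref{th:twothree} therefore does not extend to four non-zero columns when $n=5$.
\end{description}

\section{Conclusion}\label{sc:conc}

The main theorem of Holohan, Leith and Mason follows directly from the definition of an extreme point, once a decomposition of $A$ is measured by its ratios to $A$. Their converse results follow from the linear independence of a single list of vectors in $\R^n$. Together these arguments settle the case of three non-zero columns, and hence $n=4$, and give a test for extremality in terms of the rows of $A$. They do not give an explicit list of the extreme points with $4\le|\gamma(A)|<n$.

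\end{document}
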